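# Limits of Accelerating Gradient Boosting Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated Gradient Boosting Machine (AGBM) of Lu, Karimireddy, Ponomareva and Mirrokni (2020) uses $O(\Theta^{-2}\varepsilon^{-1/2})$ weak learners, where $\Theta$ is the minimal cosine angle of the learner class. Momentum takes a square root of $1/\varepsilon$ but leaves $\Theta^{-2}$ unchanged. We show that this factor is unavoidable for every method that, like AGBM, keeps a few prediction vectors and tolerates approximate fits. For every $A>1/2$, any randomized booster with $o(n\log^2 n)$ bits of memory needs $n^{2A-o(1)}$ weak-learner calls on some $n$-sample problem with $\Theta\ge n^{-A}$. This holds even if each returned learner attains $99.9\%$ of the best available cosine. The exponent is optimal, while unrestricted memory would bring the number of calls down to $n$. A second theorem gives a bound for decision stumps that is tight up to logarithmic factors.

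## 1 Introduction

The Gradient Boosting Machine (GBM) of Friedman (2001) builds an ensemble by repeatedly fitting a weak learner to a residual. Its rate depends on the minimal cosine angle (MCA) $\Theta$ of Lu and Mazumder (2020). Lu et al. (2020) added Nesterov momentum and a corrected residual. For smooth convex losses, this lowers the guaranteed number of learners from $O(\Theta^{-2}/\varepsilon)$ to $O(\Theta^{-2}/\sqrt\varepsilon)$. For condition number $\kappa$, it lowers $O(\Theta^{-2}\kappa\log(1/\varepsilon))$ to $O(\Theta^{-2}\sqrt\kappa\log(1/\varepsilon))$. They point out that the analysis covers approximate fits, and that it gains nothing for least squares.

This leaves the factor $\Theta^{-2}$, which behaves like a condition number of the learner class. Could a better momentum scheme, with more auxiliary ensembles or other corrected residuals, reduce it to $\Theta^{-1}$, perhaps at the price of a polynomial in the sample size $n$?

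Counting the learners needed to represent a good predictor cannot answer this question, because $n$ learners always suffice. Yet $\Theta^{-2}$ is at least of order $n/\log(np)$ for stumps on $p$ features, and it can be much larger. Beyond $n$ calls, a lower bound has to use what separates momentum methods from a full least-squares solve: they keep only a few vectors.

Our main contribution is a lower bound of $\Theta^{-2+o(1)}$ calls that **holds for all boosters with near-linear memory, even when the fits are almost exact**. It exceeds any prescribed power of $n$, and it assumes nothing about how targets are formed. Section 3 gives the construction and Section 4 the results. Complete proofs are in the Appendix.

**Related Literature.**

**Rates for Boosting:** Grubb and Bagnell (2011) and Lu and Mazumder (2020) prove upper bounds under cosine assumptions. The classical inverse-square lower bounds (Freund, 1995; Klein and Young, 2015) concern the size of the solution. For linear ensembles, bounds of that kind cannot exceed $n$.

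**Accelerated Greedy Methods:** Lu et al. (2018) and Locatello et al. (2018) accelerate greedy coordinate descent and matching pursuit by also sampling directions from the dictionary. We study the boosting interface, where a learner is obtained only by fitting a target.

**Memory and Query Tradeoffs:** Following a question of Woodworth and Srebro (2019), Marsden et al. (2022) showed that producing many robustly independent vectors almost orthogonal to a random matrix costs either memory or queries. See also Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026).

The closest work is Blanchard (2024), continued at high accuracy by Yu and Blanchard (2026). It shows that a randomized algorithm for convex feasibility in dimension $d$ needs $d^{1+c}$ bits or $d^{-2c}\epsilon^{-2(1-4c)+o(1)}$ separation queries. We borrow its geometrically scaled levels and nested time periods, together with the orthogonality principle of Marsden et al. However, Blanchard's oracle only has to separate. It answers from random low-dimensional probes, and its answers can be far from the most violated constraint. Our oracle must nearly *maximize* correlation over a fixed class at every call. The new ingredient is a selection rule and packing argument that make the recursion work under this requirement.

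## 2 Gradient Boosting with Bounded Memory

Let $(x_1,y_1),\dots,(x_n,y_n)$ be the data, and write $f(X)\in\mathbb R^n$ for the predictions of $f$. The training loss is $L(f)=\sum_i\ell(y_i,f(x_i))$. For a class $\mathcal B$ closed under scaling, the MCA is
$$\Theta=\min_{u\ne0}\max_{b\in\mathcal B}\cos(u,b(X)).$$
Unmarked norms are Euclidean.

### 2.1 Approximate Fits and Boosters

**Definition 2.1.** A fitting routine is *$\alpha$-accurate* if, for each target $u\ne0$, it returns a learner $b\in\mathcal B$, scaled by least squares, with
$$\cos(u,b(X))\ge\alpha\max_{b'\in\mathcal B}\cos(u,b'(X)).$$
It returns $0$ for $u=0$. It may remember its earlier calls.

**Definition 2.2.** An *$S$-bit booster* has a state in $\{0,1\}^S$. In each round it computes a target from its state, receives $b(X)$ from the fitting routine, and computes a new state. Both computations are arbitrary measurable maps. They may also use the labels, the round number and an unlimited read-only random string. The booster has no other access to the features or the class.

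The final ensemble may be *any* linear combination of the returned learners. We do not charge for storing it or for finding its coefficients. With $O(\log n)$ bits per entry, GBM, AGBM and restarted AGBM are $O(n\log n)$-bit boosters. So is any variant with a bounded number of auxiliary ensembles and residuals.

### 2.2 Two Benchmarks

Least-squares GBM multiplies the squared residual norm by at most $1-\alpha^2\Theta^2$ per call. It therefore reduces the loss by a factor $\varepsilon$ in $O(\alpha^{-2}\Theta^{-2}\log(1/\varepsilon))$ calls. If $\alpha$, $\Theta$ and $\varepsilon$ are at least inverse polynomial in $n$, the residual can be rounded to an inverse-polynomial grid, and $O(n\log n)$ bits suffice.

This also covers a convex $\sigma$-smooth loss with a minimizer $f^*$. The vector $f^*(X)$ can be found one sample at a time and then fitted, and $L(f)-L(f^*)\le\frac\sigma2\|f(X)-f^*(X)\|^2$. Thus $\Theta^{-2}$ is the only polynomial factor in the AGBM bounds that could be necessary for all boosters.

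With unlimited memory, a booster can instead project the target vector onto the span of all returned learners and fit the remainder. Each call enlarges the span, so $n$ calls suffice.

## 3 A Hard Class of Weak Learners

### 3.1 First Attempt: Learners at Several Scales

Fix a dimension $d$, integers $P\ge2$ and $1\le G\le d$, and a ratio $\rho>1$. Put
$$N=\lfloor d/(200P)\rfloor,\qquad s_j=\rho^{1-j}.$$
We define symmetric sets $W_i\subset\mathbb R^d$. Their indices are arranged in $P$ levels and numbered by increasing level.

- Each level $j<P$ has $N$ indices. For these, $W_i=\{\pm s_jz_i\}$, with independent $z_i\sim\mathcal N(0,I_d/d)$.
- Level $P$ has $G$ indices. Partition $[d]$ into nonempty groups $\Gamma_i$ of size at most $2d/G$. Then $W_i$ consists of the vectors of norm $s_P$ supported on $\Gamma_i$.

Define the seminorms $\phi_i(v)=\max_{w\in W_i}\langle w,v\rangle$, and let $\phi=\max_i\phi_i$. The last level guarantees
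$$\phi(v)\ge s_P\|v\|/\sqrt G. \tag{1}$$

An index above level $j$ can have the largest score only if $v$ is almost orthogonal to all the vectors of level $j$. We would like each new index above level $j$ to cost a fresh pass through level $j$. This would multiply the running time by about $d$ per level, while $\rho\approx\sqrt d$ multiplies $\Theta^{-2}$ by the same amount.

The argument fails for exact maximization. Near a point where many scores tie, small changes of one stored query expose many indices. Blanchard (2024, Section 3.1) identifies this obstacle to a recursion built on maxima of linear forms.

### 3.2 Main Construction: A Slight Preference for Recent Learners

Fix $\tau\in(0,1)$ and an integer $q\ge1$, and set
$$B=\Big\lfloor\frac N{2q}\Big\rfloor,\qquad M=\Big\lfloor\frac G{800q}\Big\rfloor B^{P-1}. \tag{2}$$
For $0\le j<P$, divide the rounds $0,\dots,M-1$ into consecutive *$j$-blocks* of length $B^j$.

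> **Algorithm 1 (Selection rule).** On query $v\in\mathbb R^d$ in round $t$:
>
> (1) Let $\operatorname{age}_t(i)$ be the least $j\in\{1,\dots,P-1\}$ such that $i$ was selected earlier in the current $j$-block. If there is no such $j$, let it be $P$.
>
> (2) Select the index $i_t$ maximizing $\tau^{\operatorname{age}_t(i)}\phi_i(v)$, taking the smallest index in a tie.
>
> (3) Reveal $i_t$ and $W_{i_t}$.

The selected index satisfies
$$\phi_{i_t}(v)\ge\tau^P\phi(v). \tag{3}$$
A new index must now beat the recently used ones by a margin. This forces the queries that expose new indices to be well separated.

Similar preferences are used for other purposes. Regularized trees discount the gain of unused features (Deng and Runger, 2012), and lazy conditional gradient methods reuse cached answers (Braun et al., 2017).

## 4 Lower Bounds

**Theorem 4.1.** Fix $A>1/2$. Let $\delta=\delta(n)\in(0,1/2]$ and $S=S(n)\ge n\log n$ satisfy
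$$S\log(2/\delta)=o(n\log^2n).$$
For all large $n$ and every $S$-bit booster, there are $n$ samples with labels $\pm1$, a class with $\Theta\ge n^{-A}$, and a deterministic $(1-\delta)$-accurate fitting routine with the following property. With probability $1-o(1)$, every linear combination $f$ of the first $n^{2A-o(1)}$ returned learners has $y_if(x_i)\le0$ on at least $n/4$ samples.

In particular, $L(f)\ge L(0)/4$ for the least-squares, logistic and exponential losses, although $\inf L=0$.

*Proof Sketch.* We show by induction that a $j$-block selects at most $q=n^{o(1)}$ distinct indices above level $j$. The claim for $j-1$ implies that a $j$-block never sees half of level $j$. If the claim for $j$ failed, a packing argument would give several robustly independent queries, all almost orthogonal to the unseen vectors. The state at the start of the block has too few bits to make that possible. At the last level, the claim says that most groups are never selected. See Appendices A and B. ∎

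**Remark 4.1.** By Section 2.2, the exponent $2A$ is optimal. Taking $A>C/c$ rules out every guarantee of the form $n^C\Theta^{-2+c}$ with constants $C,c>0$ for these boosters.

**Remark 4.2.** For fixed $\delta$, the booster may keep $o(\log n)$ vectors at logarithmic precision. If it keeps a bounded number, as AGBM does, the fitting error may tend to zero at any rate $\delta=n^{-o(1)}$.

The next theorem uses binary features and allows more memory, in exchange for less accurate fits. A *stump* is an arbitrary real function of one binary feature.

**Theorem 4.2.** Fix $A>1/2$ and $c\ge1$. There is a constant $C$ such that the following holds for all large $n$ and every booster with $n\log^cn$ bits. There are $n$ regression samples with binary features, on which stumps have $\Theta\ge n^{-A}$, and a deterministic $(\log n)^{-C}$-accurate fitting routine. With probability $1-o(1)$, every linear combination $f$ of the first $n^{2A}/\log^Cn$ returned stumps satisfies
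$$\|y-f(X)\|^2\ge\|y\|^2/4>0.$$

The proof is in Appendix C. GBM matches this bound up to logarithmic factors.

For AGBM itself, neither a special class nor inexact fitting is needed. Its guarantee requires a momentum parameter $\gamma\le\Theta^4/(4+\Theta^2)$, and Appendix D proves the following for that whole range.

**Proposition 4.3.** For every scalable class with $\Theta>0$, there is a unit label vector $y$ with the following property. Run least-squares AGBM from zero with exact fits, step size $\eta\le1$, momentum parameter $\gamma\le\Theta^4/4$, and any restarts. Then $\|y-f(X)\|\ge1/2$ after any $t\le1/(4\Theta^2)$ iterations.

## 5 Additional Discussions

### 5.1 Scope of the Model

Theorems 4.1 and 4.2 use a fitting routine that remembers earlier calls. They make no claim about exact best fits. They also do not cover methods that request learners by name or re-evaluate old learners on the features. GBM and AGBM need neither operation during training.

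### 5.2 Size of the Instances

When $2A$ is an integer, one may take $G=d$ in Theorem 4.1, at the cost of a factor $n^{o(1)}$ in the bound on $\Theta$. The class then has at most $4n$ learners up to scaling. Theorem 4.2 uses exponentially many features. The memory limit in Theorem 4.1 comes from the exponential packing bound in Lemma A.1(i), and we do not know whether it can be raised for fixed $\delta$.

## 6 Conclusion

For boosters that keep a few prediction vectors and accept nearly exact fits, the worst-case number of weak-learner calls is $\Theta^{-2+o(1)}$ whenever $\Theta=n^{-A}$ with $A>1/2$. The exponent of $\Theta$ in the AGBM guarantee therefore cannot be improved by redesigning its momentum or its corrected residual, even if polynomial factors in $n$ are allowed.

# Appendix

## A Analysis of the Selection Rule

Throughout, $P$ is fixed and $d\to\infty$. We first show that queries exposing many new indices cannot stay near a low-dimensional subspace.

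**Lemma A.1.** Let $k\ge1$ be an integer, and suppose that either

- (i) $\Delta=(1-\tau)/4$ and $q\ge(6/(1-\tau))^k$, or
- (ii) $\tau=\Delta=1/(8k)$ and $q\ge k\log_2(8k+1)$.

Let $v_1,\dots,v_{q+1}$ be unit vectors for a norm $\|\cdot\|_*$. Let $\psi_l\le\|\cdot\|_*$ be seminorms with $\psi_l(v_l)=1$ and $\psi_l(v_{l'})\le\tau$ for $l<l'$. Then no subspace of dimension less than $k$ is within $\|\cdot\|_*$-distance $\Delta$ of every $v_l$.

*Proof.* Suppose $E$ is such a subspace. Its dimension $p$ is positive because $\Delta<1$. Choose $u_l\in E$ with $\|u_l-v_l\|_*\le\Delta$. All balls below are $\|\cdot\|_*$-balls in $E$.

In case (i), $\|v_l-v_{l'}\|_*\ge\psi_l(v_l-v_{l'})\ge4\Delta$ for $l<l'$. The open balls of radius $\Delta$ around the $u_l$ are therefore disjoint. They lie in the ball of radius $1+2\Delta\le3/2$ around zero. Comparing volumes gives $q+1\le(6/(1-\tau))^p$, a contradiction.

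In case (ii), for $0\le l\le q+1$, let $K_l$ be the convex hull of the ball of radius $\Delta$ around zero and the points $\pm u_{l'}$ with $l'>l$. For $l\ge1$, we have $\psi_l\le1/(4k)$ on $K_l$ and $\psi_l(u_l)\ge1/2$. By Hahn–Banach, there is a linear functional $\lambda$ with $|\lambda|\le1$ on $K_l$ and $\lambda(u_l)\ge2k$.

By Brunn's theorem, $K_l\cap\ker\lambda$ is a largest section among those parallel to it. The double cone over this section with apexes $\pm u_l$ thus has volume at least $(2k/p)\operatorname{vol}K_l\ge2\operatorname{vol}K_l$. It lies in $K_{l-1}$. Hence
$$2^{q+1}\le\frac{\operatorname{vol}K_0}{\operatorname{vol}K_{q+1}}\le\Big(\frac{1+\Delta}\Delta\Big)^p=(8k+1)^p,$$
again a contradiction. ∎

An *$S$-bit player* queries Algorithm 1 under the memory restriction of Definition 2.2. Its initial state and read-only inputs are independent of $z=(z_i)$. Call $z$ *regular* if $\|z_i\|\le2$ and $\|z_i\|_\infty\le(\ln d)/\sqrt d$ for all $i$. By Gaussian tail bounds, $z$ is regular with probability $1-o(1)$.

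**Lemma A.2.** Let $k,q,\tau,\Delta$ satisfy (i) or (ii) of Lemma A.1. Suppose $M\ge1$ and, for some $\beta>0$,
$$\rho=\frac{2^{\beta+1}\sqrt d}{\Delta\tau^P},\qquad \beta k\ge800P\Big(\frac Sd+3P\Big). \tag{4}$$
For any $S$-bit player, with probability $1-o(1)$, $z$ is regular and at most $G/800$ distinct level-$P$ indices are selected in the first $M$ rounds.

*Proof.* Condition on the initial state and read-only inputs, so that the player is deterministic. For $0\le j<P$, consider the statement

> $C_j$: every $j$-block selects at most $q$ distinct indices of level greater than $j$.

The statement $C_0$ is trivial, and $C_{P-1}$ implies the desired count by (2). It suffices to bound the probability that $z$ is regular and, for some $j\ge1$, $C_{j-1}$ holds but $C_j$ fails.

*Step 1: records.* A *record* $R$ consists of:

- a level $1\le j<P$ and a $j$-block $I$;
- a memory state;
- a starting age $a_i\in\{j+1,\dots,P\}$ for every index $i$;
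- a set $H$ of at least $N/2$ indices of level $j$.

There are at most $2d$ indices, and $M\le d^P$. For large $d$, the number of records is therefore at most
$$Pd^P\cdot2^S\cdot P^{2d}\cdot2^d\le2^{S+2Pd}.$$

The *replay* of $R$ runs the player through $I$ from the recorded state, using Algorithm 1 with the indices in $H$ removed. An index has age $a_i$ until it has been selected in the replay. Afterwards its age is computed from the replay and is at most $j$. Define
$$\|v\|_R=\max_{i\text{ above level }j}\tau^{a_i}\phi_i(v).$$
This is a norm because the maximum includes level $P$. Both the replay and this norm depend only on $R$ and $(z_i)_{i\notin H}$.

Call a nonzero query in the replay *fresh* if it selects an index above level $j$ for the first time in $I$. Rescale each fresh query to have $\|\cdot\|_R$-norm one.

*Step 2: each record is unlikely to succeed.* Look for fresh queries $w_1,\dots,w_k$, in any order, such that each is at Euclidean distance at least $\Delta/(2s_{j+1})$ from the span of its predecessors. If they exist, take the first such tuple in a fixed ordering of tuples of rounds. Say that $R$ *succeeds* if this tuple exists and
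$$|\langle z_i,w_l\rangle|\le\frac1{\tau^Ps_j}\qquad\text{for all }i\in H,\ l\le k. \tag{5}$$

Condition on $(z_i)_{i\notin H}$, which fixes the tuple. For $i\in H$, given the inner products of $z_i$ with $w_1,\dots,w_{l-1}$, its inner product with $w_l$ is Gaussian with standard deviation at least $\Delta/(2s_{j+1}\sqrt d)$. The conditional probability of the corresponding inequality in (5) is at most
$$\frac2{\tau^Ps_j}\cdot\frac{2s_{j+1}\sqrt d}{\sqrt{2\pi}\,\Delta}\le\frac{2\sqrt d}{\Delta\tau^P\rho}=2^{-\beta}.$$
The vectors $z_i$ are independent, and $N\ge d/(400P)$. So $R$ succeeds with probability at most $2^{-\beta kN/2}\le2^{-S-3Pd}$. By a union bound, the probability that some record succeeds is at most $2^{-Pd}$.

*Step 3: a failure gives a successful record.* Suppose $z$ is regular, $C_{j-1}$ holds, and a $j$-block $I$ violates $C_j$. The block consists of $B$ blocks of depth $j-1$, so it selects at most $Bq\le N/2$ distinct indices of level $j$. Let $H$ be the other indices of that level.

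Form $R$ from $j$, $I$, $H$ and the actual state and ages at the start of $I$. These ages exceed $j$. The age of an index does not change within $I$ until it is selected, because the larger blocks containing the current round stay the same. No index of $H$ is selected in $I$, so removing $H$ changes no answer. By induction on the rounds, the replay equals the actual run.

Let $i_1,\dots,i_{q+1}$ be the first distinct indices above level $j$ selected in $I$. The queries that first select them are nonzero, since a zero query selects an index of level one. Denote these queries, after rescaling, by $v_1,\dots,v_{q+1}$, and put $\psi_l=\tau^{a_{i_l}}\phi_{i_l}$.

When $i_l$ is first selected, its weight is $\tau^{a_{i_l}}$. Every other index $i$ has weight at least $\tau^{a_i}$. The winning score is therefore $\psi_l(v_l)=\|v_l\|_R=1$. This has two consequences.

First, let $l<l'$. When $i_{l'}$ is first selected, $i_l$ has age at most $j\le a_{i_l}-1$. Its score is then at least $\psi_l(v_{l'})/\tau$, and it does not win. Thus $\psi_l(v_{l'})\le\tau$. By Lemma A.1, we can successively pick $k$ of the $v_l$, each at $\|\cdot\|_R$-distance more than $\Delta$ from the span of those already picked. Regularity gives $\|v\|_R\le2s_{j+1}\|v\|$, so the tuple in Step 2 exists.

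Second, at every rescaled fresh query the winning score is one, while each $i\in H$ has weight at least $\tau^P$ and does not win in the actual run. This gives (5).

Hence $R$ succeeds, and Step 2 completes the proof. ∎

The last lemma shows that a few groups cannot fit random labels.

**Lemma A.3.** Fix a subspace $V\subset\mathbb R^d$ of dimension at most $d/200$, and let $\bar y$ be uniform on $\{\pm1\}^d$. With probability at least $1-e^{-d/20}$, the following holds. If $w$ is the sum of a vector in $V$ and a vector supported on at most $G/800$ groups, then $\bar y_cw_c\le0$ for more than $d/4$ coordinates $c$.

*Proof.* There are at most $(800e)^{G/800}\le e^{0.01d}$ choices of groups. Each gives a subspace of dimension at most $d/200+d/400\le d/100$. The sets $\{c:w_c>0\}$, for $w$ in a subspace, have VC dimension at most its dimension. By the Sauer–Shelah lemma, each subspace yields at most $(100e)^{d/100}\le e^{0.06d}$ such sets.

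By Hoeffding's inequality, a fixed sign vector differs from $\bar y$ in at most $d/4$ coordinates with probability at most $e^{-d/8}$. A union bound finishes the proof. ∎

## B Proof of Theorem 4.1

**Parameters.** Set $d=n-1$, $P=\lceil2A\rceil$, and
$$\tau=1-\frac\delta{2P},\qquad\Delta=\frac\delta{8P},\qquad\Lambda=\log_2\frac{12P}\delta,\qquad T=800P\Big(\frac Sd+3P\Big).$$
Take $k=\lceil\sqrt{T/\Lambda}\rceil$, $\beta=k\Lambda$ and $q=\lceil2^\beta\rceil$, and define $\rho$ by (4). Then Lemma A.1(i) applies and $\beta k\ge T$.

The hypotheses give $T\Lambda=o(\log^2n)$ and $\Lambda=o(\log n)$. Hence $\beta\le\sqrt{T\Lambda}+\Lambda=o(\log n)$. It follows that $q=n^{o(1)}$ and $\sqrt n\le\rho=n^{1/2+o(1)}$. Put
$$\zeta=\sqrt\delta/2,\qquad G=\lfloor\zeta^2s_P^2n^{2A}/4\rfloor.$$
Since $0<2A-P+1\le1$, we have $G\le d$ and $G=n^{2A-P+1-o(1)}$. By (2), $M=n^{2A-o(1)}$.

**The class.** Take $n$ distinct sample points. Let the prediction vectors of $\mathcal B$ be all real multiples of $(1,\zeta w)$ with $w\in\bigcup_iW_i$. For regular $z$, these generators have norms in $[1,\sqrt{1+\delta}]$.

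For a unit target $(u_0,v)\in\mathbb R\times\mathbb R^d$, write $F=|u_0|+\zeta\phi(v)$. As each $W_i$ is symmetric, the best cosine lies between $F/\sqrt{1+\delta}$ and $F$. By (1),
$$\Theta\ge\frac{\zeta s_P}{2\sqrt G}\ge n^{-A}.$$

**The fitting routine.** On target $(u_0,v)$, pass $v$ to Algorithm 1. Choose $w\in W_{i_t}$ with $\langle w,v\rangle=\phi_{i_t}(v)$ by a fixed rule. Return the least-squares multiple of $(\operatorname{sign}u_0,\zeta w)$, where $\operatorname{sign}0=1$. This vector belongs to the class by symmetry. For regular $z$ and a unit target, (3) shows that its cosine is at least
$$\frac{\tau^PF}{\sqrt{1+\delta}}\ge(1-\delta/2)^2F\ge(1-\delta)F.$$
So the routine is $(1-\delta)$-accurate.

**The labels.** Let $y=(1,\bar y)$, with $\bar y$ uniform on $\{\pm1\}^d$ and independent of $z$. The returned learner is determined by the target and the answer of Algorithm 1. The booster therefore induces an $S$-bit player.

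Apply Lemma A.2, and apply Lemma A.3 conditionally on $z$ with $V=\operatorname{span}(z_i)$. With probability $1-o(1)$, $z$ is regular and every combination of the first $M$ learners has nonpositive margin on more than $d/4$ samples. By integrality, that is at least $n/4$ samples.

By averaging, there are a regular $z$ and a vector $\bar y$ for which this holds with probability $1-o(1)$ over the booster's random string alone. ∎

## C Proof of Theorem 4.2

We encode the small scales by binary digits. Ill-conditioned binary matrices are classical (see Alon and Vu, 1997). Here the encoding must also approximately preserve the best score. Below, "polylogarithmic" means at most a power of $\log n$ depending only on the constants in the theorem.

**Parameters.** Put $P=\lceil2A\rceil$, $K=\lceil(A+1)\log_2n\rceil$ and $d=\lfloor n/(12K)\rfloor$. With $S$ the booster's memory, take
$$\beta=1,\quad k=\lceil800P(S/d+3P)\rceil,\quad\tau=\Delta=\frac1{8k},\quad q=\lceil k\log_2(8k+1)\rceil,$$
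and define $\rho$ by (4). Then Lemma A.1(ii) applies. Set
$$\chi=\frac{\sqrt d}{\ln d},\qquad\lambda=\sqrt{2(1+\ln n)},\qquad Q=\max\Big\{\lambda\sqrt{1+300K},\ \frac{2\sqrt n}{\chi\tau^P}\Big\},$$
$$G=\min\big\{d,\ \lfloor n^{2A}s_P^2/(36Q^4)\rfloor\big\}.$$
The quantities $n/d$, $k$, $q$, $Q$ and $\rho/\sqrt d$ are polylogarithmic. Thus $M\ge n^{2A}/\log^Cn$ for a suitable $C$.

**Samples.** There are $4Kd\le n/3$ *digit* samples, indexed by
$$(c,l,\sigma,\iota)\in[d]\times[K]\times\{\pm1\}\times\{1,2\}.$$
The other samples are *blank*. Define $\Pi:\mathbb R^n\to\mathbb R^d$ by sending the basis vector of a digit sample to $\sigma2^{-l}e_c$, and that of a blank sample to zero. Then $\Pi\mathbf1=0$ and $\Pi\Pi^\top=\nu I$, with $1\le\nu\le4/3$.

**Features.** A feature is a column $a\in\{0,1\}^n$. Its stumps form $\operatorname{span}\{\mathbf1,a\}$, and we write $P_a$ for the orthogonal projection onto this space. We use two kinds of feature.

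- The *null* features are all binary vectors in $\ker\Pi$.
- For each $w\in\bigcup_iW_i$ there is a *coded* feature $a(w)$. It is one on exactly $\lfloor n/3\rfloor$ fixed blank samples. On the digit samples with $\iota=1$, it lists the first $K$ binary digits of each $|\chi w_c|$, using $\sigma=\operatorname{sign}w_c$. All its other entries are zero.

For regular $z$ we have $\|\chi w\|_\infty\le1$, so this is well defined, with $1=0.11\ldots$ in binary. For other $z$, clip the entries first, so that the simulation below is always defined. The map $w\mapsto\Pi a(w)$ is odd and does not enlarge supports. For regular $z$, which we assume in the estimates below,
$$\|\Pi a(w)-\chi w\|_\infty\le2^{-K}. \tag{6}$$

Write a target as $u=\Pi^\top v+\xi$, with $\xi\in\ker\Pi$.

**Fits by null features.** We claim that
$$\|\xi\|/Q\le\max_{a\text{ null}}\|P_au\|\le\|\xi\|. \tag{7}$$
For null $a$ we have $P_au=P_a\xi$, which gives the upper bound.

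For the lower bound, we use the following fact. Suppose $x$ has at most $n$ entries and $|\sum_{c\in J}x_c|\le t\sqrt{|J|}$ for every set $J$. Then $\|x\|\le\lambda t$. Indeed, among the entries of either sign, the $p$-th largest magnitude is at most $t/\sqrt p$.

Let $t$ be the maximum in (7), and put $\epsilon=\sqrt3\lambda t$. Every set of blank samples is a null feature, so the blank part of $\xi$ has norm at most $\lambda t$. Next consider the patterns
$$\{(l,+,\iota),(l,-,\iota')\}\qquad\text{and}\qquad\{(l,+,1),(l+1,-,1),(l+1,-,2)\}.$$
Repeating one pattern over any set of coordinates $c$ gives a null feature. So the sum of the slices $\xi_{l,\sigma,\iota}\in\mathbb R^d$ over one pattern has norm at most $\epsilon$. With $p_l=\xi_{l,+,1}$, this yields
$$\|\xi_{l,\sigma,\iota}-\sigma p_l\|\le2\epsilon,\qquad\|p_l-2p_{l+1}\|\le3\epsilon.$$
For $x=2p_1$, induction gives $\|p_l-2^{-l}x\|\le3\epsilon$. Each of the $4K$ digit slices of $\xi-\Pi^\top x$ thus has norm at most $5\epsilon$. Since $\xi\perp\Pi^\top x$,
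$$\|\xi\|^2\le\|\xi-\Pi^\top x\|^2\le(1+300K)\lambda^2t^2.$$
This proves (7).

**Fits by coded features.** Let $\tilde a$ be $a=a(w)$ minus its mean. The column $a$ has at least $\lfloor n/3\rfloor$ ones and at least $n/3$ zeros, so $\sqrt n/4\le\|\tilde a\|\le\sqrt n$. As $\Pi\mathbf1=0$,
$$\|P_a\Pi^\top v\|=|\langle\Pi a,v\rangle|/\|\tilde a\|.$$
By (1) and the choice of $G$, we have $\phi(v)\ge n^{-A}\|v\|$. For large $n$, (6) then gives
$$|\langle\Pi a-\chi w,v\rangle|\le2^{-K}\sqrt d\,\|v\|\le\tfrac12\chi\tau^P\phi(v).$$
Consequently, every feature of either kind satisfies
$$\|P_au\|\le\|\xi\|+6\phi(v). \tag{8}$$
If $\langle w,v\rangle\ge\tau^P\phi(v)$, we also obtain
$$\|P_{a(w)}u\|\ge\phi(v)/Q-\|\xi\|. \tag{9}$$

**The fitting routine.** Pass $v$ to Algorithm 1 and take a maximizing $w\in W_{i_t}$. Return the better of the stump fitted on $a(w)$ and the best null stump, breaking all ties by fixed rules.

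Let $Y$ be the norm of the returned fit. Its cosine with $u$ is $Y/\|u\|$. By (3), (7) and (9), we have $\|\xi\|\le QY$ and $\phi(v)\le Q(1+Q)Y$. Hence
$$Y\ge\frac{\|\xi\|+\phi(v)}{3Q^2}.$$
By (8), the routine is $1/(18Q^2)$-accurate. Using (1) and $\|u\|\le\|\xi\|+2\|v\|$, we also get
$$\Theta\ge\frac{s_P}{6Q^2\sqrt G}\ge n^{-A}.$$

**The labels.** Let $y=\Pi^\top\bar y$, with $\bar y$ uniform on $\{\pm1\}^d$ and independent of $z$. Then $\|y\|^2=\nu d$. The map $\Pi$ and the null features do not depend on $z$, so the booster again induces an $S$-bit player.

Let $V$ be spanned by the vectors $\Pi a(w)$ from the levels below $P$. By oddness, $\dim V\le d/200$. The map $\Pi$ sends null stumps to zero, lower-level stumps into $V$, and each level-$P$ stump to a vector supported on its group.

By Lemmas A.2 and A.3, with probability $1-o(1)$, $z$ is regular and every combination $f$ of the first $M$ stumps satisfies
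$$\nu\|y-f(X)\|^2\ge\|\nu\bar y-\Pi f(X)\|^2\ge\nu^2d/4=\nu\|y\|^2/4.$$
Averaging fixes the instance as in Appendix B. Finally, enlarge $C$ so that $18Q^2\le\log^Cn$. ∎

## D Proof of Proposition 4.3

Identify functions with their prediction vectors, and take $\ell(y,f)=\frac12(y-f)^2$. Between restarts, AGBM begins with $h^0=f^0$ and iterates
$$g^m=(1-\theta_m)f^m+\theta_mh^m,\qquad f^{m+1}=g^m+\eta b_1^m,\qquad h^{m+1}=h^m+\alpha_mb_2^m.$$
Here $\theta_m=2/(m+2)$ and $\alpha_m=\gamma\eta/\theta_m$. The learner $b_1^m$ fits $r^m=y-g^m$. The learner $b_2^m$ fits the corrected residual $c^m$, which is given by
$$\alpha_mc^m=\alpha_mr^m+e^{m-1},\qquad e^m=\alpha_m(c^m-b_2^m),\qquad e^{-1}=0.$$
By scalability, a best fit $b$ to $r$ satisfies $\langle b,r\rangle=\|b\|^2$ and $\|r-b\|\le\|r\|$.

Choose a unit vector $y$ attaining the MCA, so that $\langle y,b\rangle\le\Theta\|b\|$ for every learner. Put $D(f)=\|f+y\|$. We show by induction that, after $t\le1/(4\Theta^2)$ iterations in total, the current $f$ and $h$ both satisfy $D\le1+2\Theta^2t$. This is true at $t=0$, and restarts preserve it. By convexity it also holds for $g$, so all residuals computed so far have norm at most $7/2$.

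For the update of $f$, write $b=b_1^m$ and use $g^m+y=2y-r^m$:
$$D(f^{m+1})^2=D(g^m)^2+4\eta\langle y,b\rangle-(2\eta-\eta^2)\|b\|^2.$$
The last two terms sum to at most $4\Theta\eta\|b\|-\eta^2\|b\|^2\le4\Theta^2$. This proves the inductive step for $f$.

For $h$, we have $h^m-h^0=\sum_{j<m}\alpha_jr^j-e^{m-1}$ and $\|e^j\|\le\alpha_j\|r^j\|+\|e^{j-1}\|$. For $m\le1/(4\Theta^2)$, it follows that
$$\|h^m-h^0\|\le7\sum_{j<m}\alpha_j\le7\gamma m^2\le2\Theta^2m.$$
Adding this to the bound at the most recent restart proves the step for $h$.

Therefore $\|y-f\|\ge2-D(f)\ge1/2$ throughout the first $1/(4\Theta^2)$ iterations. ∎
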